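\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} \emph{#2}\par}
\newcommand{\dZ}{{\bf Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}

\begin{document}

\title{The Nash Equilibrium Selected by Logit Equilibria Is PSPACE-Hard to Find}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that it is PSPACE-hard to determine the Nash equilibrium at the end of the principal branch of the logit equilibrium correspondence. This holds for two-player games. It also holds for common-payoff games on a cycle with a bounded number of actions and bounded local payoffs, where an optimal equilibrium can be found in linear time. In both classes the branch can turn back exponentially many times, and both conclusions survive small perturbations of the payoffs.
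\end{abstract}

\section{Introduction}

McKelvey and Palfrey (1995, Theorem~3) showed that in almost every finite game a single branch of logit equilibria leads from the uniform strategy profile to a Nash equilibrium, and they proposed its endpoint as a selection among the equilibria. Solan and Solan (2019), building on Kohlberg and Mertens (1986), studied the graph of the logit correspondence as a smooth substitute for the graph of the Nash correspondence, to which the tools of differential topology apply. The most basic of these tools is to follow a curve to its other end. In this paper we show that the principal branch can carry out any computation that uses polynomial memory, so that identifying its other end is PSPACE-hard.

The principal branch is a standard way to select and to compute equilibria; see Turocy (2005). Our result says that, unless $\mathrm{P}=\mathrm{PSPACE}$, no polynomial-time algorithm finds the selected equilibrium, whether or not it follows the branch. This is so for two-player games. It is also so when the players sit on a cycle, interact only with their neighbors, have a bounded number of actions, and all receive the same payoff. In the latter class dynamic programming finds a payoff-maximizing pure equilibrium in linear time, so the difficulty lies entirely in the selection. Without any complexity assumption, we show that in both classes the logit parameter may reverse its direction exponentially many times along the branch. These conclusions hold on open sets of games, and on the cycle they tolerate perturbations whose size does not depend on the number of players.

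The closest earlier work is Goldberg, Papadimitriou, and Savani (2013), who proved PSPACE-completeness for the equilibria selected by the linear tracing procedure of Harsanyi and Selten (1988), by the Lemke--Howson algorithm, and by related homotopies. Savani and von Stengel (2006) constructed exponentially long Lemke--Howson paths. These results do not cover the logit branch, and we know of no earlier hardness result or exponential lower bound for it. The reductions of Goldberg, Papadimitriou, and Savani encode Brouwer fixed-point problems, and so they use classes of games in which finding any equilibrium is already hard. Our construction is of a different kind. As a by-product, it shows that the linear tracing procedure, with a given prior, is also PSPACE-hard for common-payoff games on a cycle.

The proof has to overcome two obstacles. First, a common payoff with a small range cannot increase at every step of a long computation. We instead give the actions bonuses that depend on a parameter, and arrange for the equilibria to run through the computation while this parameter oscillates. Second, the logit homotopy leaves no freedom to choose a path of games, since its parameter only rescales the payoffs. We recover this freedom by duplicating actions, to which logit choice is well known to be sensitive (Debreu, 1960). Three ingredients are borrowed. The reversible simulation follows Kondacs and Watrous (1997) and Lange, McKenzie, and Tapp (2000). The encoding by overlapping pairs of symbols is in the spirit of Wrochna (2018). The passage to two players uses generalized matching pennies, as in Daskalakis, Goldberg, and Papadimitriou (2009).

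We prove hardness only, and make no claim that the exact problem belongs to PSPACE. The constants in our theorems are very large, and our two-player games do not have common payoffs.

\section{The Model and Main Results}

A \emph{game} consists of a finite set of players $I$, a finite set of actions $A_i$ for each player, and payoff functions $u_i$ on $A=\times_{i\in I}A_i$. Payoffs are extended multilinearly to $X=\times_{i\in I}\Delta(A_i)$. The profile in which every player mixes uniformly is denoted by $x^\circ$.

\begin{definition}[McKelvey and Palfrey, 1995]
A profile $x\in X$ is a \emph{logit equilibrium with parameter $n\ge0$} if
\[
x_i(a_i)=\frac{\exp(nu_i(a_i,x_{-i}))}{\sum_{a_i'\in A_i}\exp(nu_i(a_i',x_{-i}))},
\qquad \forall i\in I,\ a_i\in A_i .
\]
The set of all such pairs $(n,x)$ is denoted by $\mathcal L(u)$.
\end{definition}

\begin{definition}
The \emph{principal component} $\mathcal P(u)$ is the connected component of $\mathcal L(u)$ that contains $(0,x^\circ)$. A \emph{logit solution} of $u$ is a limit of profiles $x^k$ such that $(n_k,x^k)\in\mathcal P(u)$ and $n_k\to\infty$.
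\end{definition}

By Browder's (1960) theorem, the fixed points of a continuous family of self-maps of $X$, indexed by a compact interval, contain a connected set that projects onto that interval. Since $x^\circ$ is the only logit equilibrium with parameter $0$, the set $\mathcal P(u)$ contains points with every value of $n$. Hence logit solutions exist. The principal branch lies in $\mathcal P(u)$, so our results apply to it under any convention for continuing through a bifurcation.

\begin{definition}
An \emph{$(m,W)$-ring game} is a game with set of players $\dZ_N$, in which every player has $m$ actions and receives the payoff
\[
u(a)=\sum_{j\in\dZ_N}C_j(a_j,a_{j+1}),
\]
where $C_0,\dots,C_{N-1}$ are $m\times m$ matrices with integer entries in $[-W,W]$. A game $u'$ with the same players and actions is \emph{close} to $u$ if, for all $i$, $a_i$, $a_i'$, and $a_{-i}$,
\[
\bigl|\,[u_i'(a_i,a_{-i})-u_i'(a_i',a_{-i})]-[u(a_i,a_{-i})-u(a_i',a_{-i})]\,\bigr|\le\tfrac12 .
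\]
\end{definition}

A ring game is presented by its matrices. Changing every entry of every matrix by at most $1/8$ yields a close game, even if different players use different changes.

Our first main result is that the logit solution of a ring game is PSPACE-hard to find.

\begin{theorem}
\label{theorem:ring}
For every language $\Pi$ in PSPACE there are constants $m,W,n_*$, and a polynomial-time algorithm that transforms a string $\omega$ into an $(m,W)$-ring game $u$ and a set $Y$ of actions of player~$0$, with the following property. There is a pure profile $a^*$, with $a_0^*\in Y$ if and only if $\omega\in\Pi$, such that for every game $u'$ close to $u$:
\begin{enumerate}
\item[(i)] $a^*$ is a strict equilibrium of $u'$ and is its unique logit solution;
\item[(ii)] $x_i(a_i^*)\ge0.9$ for every player $i$ and every $(n,x)\in\mathcal P(u')$ with $n\ge n_*$.
\end{enumerate}
\end{theorem}

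By (ii), it is PSPACE-hard even to approximate the principal branch, to constant accuracy, at one fixed value of the parameter. Our second main result concerns two players.

\begin{theorem}
\label{theorem:two}
For every language $\Pi$ in PSPACE there is a polynomial-time algorithm that transforms a string $\omega$ into a two-player game $v$ with polynomially bounded integer payoffs, and a set $Y$ of actions of the first player, with the following property. In every game whose payoffs differ from those of $v$ by at most $1/8$, every logit solution assigns to $Y$ probability $1$ if $\omega\in\Pi$, and probability $0$ if $\omega\notin\Pi$.
\end{theorem}

The next result is unconditional.

\begin{theorem}
\label{theorem:long}
There are constants $m,W$ and $0<n_1<n_2<n_*$ such that for every positive $N\equiv24\pmod{46}$ there is an $N$-player $(m,W)$-ring game $u$ with the following property. For every game $u'$ close to $u$, along every continuous path in $\mathcal L(u')$ from $(0,x^\circ)$ to a point with $n\ge n_*$, the parameter drops from above $n_2$ to below $n_1$ at least $2^N/24$ times. The same conclusion holds for every game within $1/8$ of a certain two-player game with $mN/2$ actions per player and integer payoffs of size $O(N^3)$.
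\end{theorem}

Finally, recall the linear tracing procedure. Given a prior $\bar x\in X$, let
\[
u_i^\lambda(a):=\lambda u_i(a)+(1-\lambda)u_i(a_i,\bar x_{-i}),\qquad\lambda\in[0,1].
\]
Suppose that $u^0$ has a unique equilibrium $x^0$. Consider the connected component of $(0,x^0)$ in the set of pairs $(\lambda,x)$ such that $x$ is an equilibrium of $u^\lambda$. This component contains points with $\lambda=1$ (see Herings, 2000), and we call them the \emph{outcomes} of the procedure.

\begin{theorem}
\label{theorem:tracing}
There are constants $m,W$ for which it is PSPACE-hard to compute the outcome of the linear tracing procedure, given an $(m,W)$-ring game and a prior. This holds even when $u^0$ has a unique equilibrium and the outcome is unique and pure.
\end{theorem}

\section{Proofs}

We first encode a computation as a sequence of words written on a cycle (Lemmas~\ref{lemma:reversible} and~\ref{lemma:words}). We then construct a path of games whose approximate equilibria are forced to follow this sequence (Lemma~\ref{lemma:tube}). Last, we realize this path by the logit equilibria of a single game (Lemma~\ref{lemma:copies}).

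A \emph{machine} has a finite set of states $Q$, a finite set of letters $\Gamma$, a direction $d(q)\in\{-1,+1\}$ for each state, and a partial function $\delta$ from $Q\times\Gamma$ to itself. If it reads $a$ in state $q$, and $\delta(q,a)=(q',a')$, then it writes $a'$, enters $q'$, and moves its head by $d(q')$. If $\delta(q,a)$ is undefined, it halts. Every deterministic one-tape Turing machine can be put in this form. A machine is \emph{reversible} if $\delta$ is one-to-one. Our machines work on a circular tape with $N+2$ squares.

The following lemma is a form of the theorem of Lange, McKenzie, and Tapp (2000). We include a proof because we need a specific normal form.

\begin{lemma}
\label{lemma:reversible}
For every machine $M_0$ there is a reversible machine $M$, whose initial state has direction $+1$ and is never entered, with the following property. Suppose that $M_0$ answers $\yes$ or $\no$ on the input $\omega$, using at most $N+1$ squares. When $M$ is started on a marked square followed by $\omega$ and blanks, it halts after at least $2N+4$ steps, and after no fewer steps than $M_0$. Its last $N+2$ configurations are in one state, which has direction $+1$ and records the answer.
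\end{lemma}

\begin{proof}
\step{1}{Normalizing $M_0$.}
Give the tape two tracks. The first holds the mark and the input, and is never changed. The second is initially blank. The initial state $q_0$ has direction $+1$, is never entered, and has transitions only at the marked square. The machine first goes once around the tape, and halts without an answer if the second track is not blank. It then performs the original computation on the second track. Finally it returns to the marked square, enters the state $\yes$ or $\no$, and walks to the right in that state, changing nothing, until it reads the mark and halts. These two states are entered in no other way. We keep the name $M_0$ for this machine and denote its transition function by $\delta_0$.

The configurations from which $M_0$ reaches the final configuration of the given run form a finite tree $\mathcal T$, in which the children of a configuration are its predecessors. The initial configuration $c_0$ is the only element of $\mathcal T$ with state $q_0$. Indeed, any such element has the same first track as $c_0$, has its head on the mark, and passes the test for a blank second track.

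\step{2}{Traversing the tree.}
The machine $M$ has states $q^+$ and $q^-$ for each state $q$ of $M_0$, with $d(q^\pm)=\pm d(q)$. For $e=(q,a)$ write $e^\pm=(q^\pm,a)$. For each $e$, list its preimages under $\delta_0$ as $e_1,\dots,e_r$, where $r\ge0$, and let $\delta$ map
\[
e^-,e_1^+,\dots,e_r^+\qquad\hbox{to}\qquad e_1^-,\dots,e_r^-,e^+,
\]
respectively. Then delete all transitions out of $q_0^-$. The function $\delta$ is one-to-one, and the initial state $q_0^+$ is never entered.

For a configuration $c$ of $M_0$ with state $q$, let $c^+$ be the same configuration with state $q^+$. Let $c^-$ have the same tape, the state $q^-$, and the head shifted by $-d(q)$. If $q\ne q_0$ and the predecessors of $c$, in the chosen order, are $c^1,\dots,c^r$, then one step of $M$ maps $c^-,(c^1)^+,\dots,(c^r)^+$ to $(c^1)^-,\dots,(c^r)^-,c^+$, respectively. By induction on the height, $M$ runs from $c^-$ to $c^+$ whenever the subtree of $c$ in $\mathcal T$ does not contain $c_0$.

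Consequently, $M$ visits in order the configurations $c^+$ for all $c$ on the run of $M_0$, and halts at the last of them. It makes no detour during the final lap, because for an unmarked letter $a$ each of the pairs $(\yes,a)$ and $(\no,a)$ is its own only preimage.
\end{proof}

From now on $N\equiv24\pmod{46}$, so that $N$ is even and $N\equiv1\pmod{23}$. Players are numbered modulo $N$. Given a finite set $\Sigma$ of \emph{symbols} and a set of \emph{allowed} ordered pairs of symbols, a word $w\in\Sigma^{\dZ_N}$ is \emph{legal} if $(w_i,w_{i+1})$ is allowed for every $i$. Two symbols of adjacent players \emph{conflict} if they form a pair that is not allowed.

\begin{lemma}
\label{lemma:words}
Let $M$ be as in Lemma~\ref{lemma:reversible}. There are a finite set of symbols $\Sigma$, a label in $\dZ_{23}$ for each symbol, a set of allowed pairs, and sets of \emph{final} and of \emph{accepting} symbols, all depending only on $M$. In an allowed pair the label increases by $0$ or $1$. To each run as in Lemma~\ref{lemma:reversible} correspond distinct legal words $w^0,\dots,w^T$, where $T\ge2$ and $T+N$ is at least the length of the run, such that:
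\begin{enumerate}
\item[(a)] The word $w^0$ can be computed in time polynomial in $N$.
\item[(b)] For $0\le k<T$, the word $w^{k+1}$ is obtained from $w^k$ by replacing the symbol of player $k$, which has label $k$, with a symbol of label $k+1$. We call this \emph{move $k$}, and speak of its \emph{old} and \emph{new} symbols.
\item[(c)] The only legal words that differ from $w^k$ in exactly one place are $w^{k-1}$ (if $k>0$) and $w^{k+1}$ (if $k<T$).
\item[(d)] The new symbol of move $T-1$ is final, and no other old or new symbol is final. All symbols of $w^T$ are accepting if the answer is $\yes$, and none is accepting if it is $\no$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{1}{A window that always moves to the right.}
The content of a square is a letter, or a state and a letter if the head is on it. A \emph{tile} is a triple of contents of one of three kinds: with no head; with one head, in the third place, in a state of direction $-1$; or with one head, in the middle. Let $g$ be the identity on tiles of the first two kinds, and let it perform one step of $M$ on tiles of the third kind. A tile on which this step is undefined is \emph{halting}.

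The function $g$ is one-to-one. Indeed, the images of tiles of the first kind, tiles of the second kind, right moves, and left moves are distinguished by the place of the head and the direction of its state, and $\delta$ is one-to-one.

Slide a window of three squares around the tape, starting with the head in its middle. At each step apply $g$ to the window and then shift the window one square to the right. After a right move of $M$ the head is again in the middle. After a left move it leaves the window, and later enters it in the third place in a state of direction $-1$. Thus the window shows a sequence of tiles $\theta_0,\dots,\theta_E$, where $\theta_E$ is halting and $E$ is at least the length of the run.

For a tile $\theta$ that is not halting, write $\theta\to\theta'$ if the last two entries of $g(\theta)$ are the first two entries of $\theta'$. Write $\theta\uparrow\theta'$ if the first entry of $g(\theta)$ is the third entry of $\theta'$. Since the tape has $N+2$ squares, $\theta_k\to\theta_{k+1}$ and $\theta_k\uparrow\theta_{k+N}$. A tile is determined by a $\to$-predecessor together with a $\uparrow$-predecessor. Since $g$ is one-to-one, it is also determined by a $\to$-successor together with a $\uparrow$-successor. The tile $\theta_E$ has no $\to$-successor. The tile $\theta_0$ has no $\to$-predecessor, because the initial state has direction $+1$ and is never entered.

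\step{2}{Symbols and words.}
A symbol is a triple $(\theta,\theta',\ell)$ with $\theta\to\theta'$ and with label $\ell\in\dZ_{23}$. It is final if $\theta'$ is halting, and accepting if the middle entry of $\theta$ carries the state $\yes^+$. A pair $\bigl((\theta,\theta',\ell),(\eta,\eta',\ell')\bigr)$ is allowed in two cases:
\[
\hbox{\emph{plain}: }\ \ell'=\ell+1\hbox{ and }\eta=\theta';
\qquad
\hbox{\emph{wall}: }\ \ell'=\ell\hbox{ and }\eta\uparrow\theta'.
\]
Set $\sigma_j:=(\theta_j,\theta_{j+1},j)$ and $T:=E-N$. In the word $w^k$, player $j$ holds $\sigma_j$ for $k\le j<k+N$. The pair $(\sigma_{k+N-1},\sigma_k)$ is a wall, because $N\equiv1\pmod{23}$, and all other adjacent pairs are plain. Properties (a), (b), and (d) follow from the construction.

\step{3}{Property (c).}
Consider a player who is not adjacent to the wall in $w^k$. The labels of his neighbors differ by $2$. Both of his pairs must therefore be plain, and this determines his symbol.

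For players $k$ and $k-1$ the labels of the neighbors differ by $1$, so one pair must be plain and the other a wall. Suppose that the left pair is plain. Then the left neighbor determines the first tile of the symbol, and the second tile is determined by its two predecessors. Suppose that the right pair is plain. Then the right neighbor determines the second tile, and the first tile is determined by its two successors. Hence each of these two players has at most one alternative symbol.

For player $k$ the alternative is $\sigma_{k+N}$ if $k<T$. There is none if $k=T$, since $\theta_E$ has no $\to$-successor. For player $k-1$ the alternative is $\sigma_{k-1}$ if $k>0$. There is none if $k=0$, since $\theta_0$ has no $\to$-predecessor. This proves (c).

Finally, suppose that $w^k=w^l$ with $k<l$. By repeatedly changing the symbol to the left of the wall we get $w^0=w^{l-k}$. This is impossible, because that symbol can be changed in $w^{l-k}$ and not in $w^0$.
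\end{proof}

We now give each symbol a bonus that depends on a parameter $t$. The aim is that move $k$ be profitable when $t$ is slightly above a threshold $\tau_k$, and unprofitable when $t$ is slightly below it.

Let $\tau_k\in\{0,1,\dots,11\}$ be the distance from $k$ to the nearest multiple of $23$. Note that $|\tau_{k+1}-\tau_k|\le1$. Define functions $(\alpha_\ell)_{\ell\in\dZ_{23}}$ on $[-5,15]$ as follows. For $\ell\notin\{0,11\}$ set $\alpha_\ell(t):=t-\tau_\ell$. On $[-5,5]$ set $\alpha_0(t):=t$, and on $[6,15]$ set $\alpha_{11}(t):=t-11$. On each of these two intervals define the remaining function by the equation $\sum_\ell\alpha_\ell(t)=0$, and on $[5,6]$ interpolate linearly. Since the sum vanishes everywhere, there are functions $(\varphi_\ell)_{\ell\in\dZ_{23}}$ with $\varphi_0=0$ and $\varphi_{\ell+1}-\varphi_\ell=\alpha_\ell$.

The \emph{bonus} of a symbol $\sigma$ with label $\ell$ is
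\[
h_\sigma(t):=
\begin{cases}
\varphi_\ell(t)&\hbox{if $\sigma$ is not final},\\
\varphi_{\ell-1}(t)+t-\tau_{\ell-1}&\hbox{if $\sigma$ is final},
\end{cases}
\qquad t\in[-5,15].
\]
Extend it continuously by constants outside this interval. Let $\gamma_k(t)$ be the bonus of the new symbol of move $k$ minus the bonus of its old symbol. Then
\begin{gather}
\gamma_k(t)=t-\tau_k\quad\hbox{if }t\in[-5,15]\hbox{ and }|t-\tau_k|\le5,\label{equ:gain}\\
\gamma_0(t)\le-2\ \hbox{ if }t\le-2,
\qquad
\gamma_{T-1}(t)\ge2\ \hbox{ if }t\ge\tau_{T-1}+2.\label{equ:ends}
\end{gather}
Let $B$ be an integer bound on all $|h_\sigma(t)|$, and set
\[
K:=1000+10B,\qquad \ep:=\frac1{10K},\qquad r(t):=(-5-t)_+ .
\]
For $p\in\Delta(\Sigma)^{\dZ_N}$, let $\kappa_i(\sigma)\in[0,2]$ be the expected number of neighbors of $i$ whose symbol conflicts with $\sigma$. The \emph{value} of $\sigma$ to player $i$ at $(t,p)$ is
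\[
f_i(\sigma):=h_\sigma(t)+r(t){\bf 1}_{\{\sigma=w_i^0\}}-K\kappa_i(\sigma).
\]
The symbol $\sigma$ is \emph{beaten} for player $i$ if $f_i(\sigma)\le f_i(\sigma')-1-r(t)$ for some $\sigma'$. At $t=-\infty$ we declare every $\sigma\ne w_i^0$ to be beaten. Let $\Lambda$ be the set of all $(t,p)\in[-\infty,16]\times\Delta(\Sigma)^{\dZ_N}$ such that
\begin{equation}
\label{equ:beaten}
p_i(\sigma)\le\ep/|\Sigma|\quad\hbox{whenever $\sigma$ is beaten for player $i$}.
\end{equation}

We define closed subsets $R_{-1},R_0,\dots,R_T$ of $[-\infty,16]\times\Delta(\Sigma)^{\dZ_N}$.
\begin{itemize}
\item $R_{-1}$ is given by $t\le-2$, and $p_i(w_i^0)\ge0.9$ for every $i$.
\item For $0\le k<T$, the set $R_k$ is given by $|t-\tau_k|\le4$, and $p_i(\{w_i^k,w_i^{k+1}\})\ge0.9$ for every $i$.
\item $R_T$ is given by $t\ge\tau_{T-1}+2$, and $p_i(w_i^T)\ge0.9$ for every $i$.
\end{itemize}
Let $R$ be their union. The next lemma is the heart of the argument. None of its constants depends on $N$ or on $T$.

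\begin{lemma}
\label{lemma:tube}
\begin{enumerate}
\item[(a)] A connected subset of $\Lambda$ that contains a point with $t=-\infty$ is contained in $R$.
\item[(b)] If $0<k<T-1$, then $|t-\tau_k|<3$ on $\Lambda\cap R_k$.
\item[(c)] On $\Lambda\cap R_T$ we have $f_i(\sigma)\le f_i(w_i^T)-1$ for every $i$ and every $\sigma\ne w_i^T$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that every $(t,p)\in\Lambda\cap R$ lies in the interior of one of the sets $R_k$. It follows that $\Lambda\cap R$ is both open and closed in $\Lambda$. This gives (a), because the points of $\Lambda$ with $t=-\infty$ belong to $R_{-1}$. Parts (b) and (c) are obtained along the way.

\step{1}{Points of $R_{-1}$ and of $R_T$.}
Let $(t,p)\in\Lambda\cap R_{-1}$ with $t>-\infty$. Then $\kappa_i(w_i^0)\le0.2$ for every $i$. If substituting $\sigma$ for $w_i^0$ makes $w^0$ illegal, then $\kappa_i(\sigma)\ge0.9$, and so
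\[
f_i(\sigma)-f_i(w_i^0)\le2B-0.7K-r(t)\le-1-r(t).
\]
By Lemma~\ref{lemma:words}(c), this covers every $\sigma\ne w_i^0$ except the new symbol of move $0$, for player $0$. By (\ref{equ:beaten}), each neighbor of player $0$ assigns probability at least $1-\ep$ to his symbol in $w^0$. By (\ref{equ:ends}), the value of the remaining symbol is therefore at most $f_0(w_0^0)-2-r(t)+2K\ep$, and it too is beaten.

Thus $p_i(w_i^0)\ge1-\ep$ for every $i$. This also holds when $t=-\infty$. The point is interior to $R_{-1}$ if $t<-2$, and to $R_0$ if $t=-2$.

The same argument applies to $w^T$, with the old symbol of move $T-1$ as the exception, and it proves (c). A point of $\Lambda\cap R_T$ is interior to $R_T$ if $t>\tau_{T-1}+2$, and to $R_{T-1}$ otherwise.

\step{2}{In $R_k$, only three moves matter.}
For the rest of the proof let $(t,p)\in\Lambda\cap R_k$, where $0\le k<T$. Then $t\in[-4,15]$ and $r(t)=0$. Set $J:=\{k-1,k,k+1\}\cap\{0,\dots,T-1\}$. For $j\in J$, call the old and the new symbol of move $j$ \emph{regular} for player $j$. For every other player $i$, only $w_i^k$ is regular.

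Since $w^k$ and $w^{k+1}$ are legal and differ in one place, $\kappa_i(w_i^k)\le0.2$ for every $i$. Let $\sigma$ be irregular for player $i$. By Lemma~\ref{lemma:words}(c), substituting it makes both $w^k$ and $w^{k+1}$ illegal. At most one neighbor of $i$ has different symbols in these two words. Hence there is a neighbor $j$ such that $\sigma$ conflicts with both $w_j^k$ and $w_j^{k+1}$. Therefore $\kappa_i(\sigma)\ge0.9$, and $\sigma$ is beaten. We conclude that each player assigns total probability at most $\ep$ to irregular symbols.

For $j\in J$, let $y_j$ and $z_j$ be the probabilities that player $j$ assigns to the new and to the old symbol of move $j$, respectively. For $j\notin J$ set $y_j=z_j=0$. If $j$ and $j+1$ are both in $J$, then the old symbol of move $j$ conflicts with the new symbol of move $j+1$, because their labels differ by $2$. Every other pair of regular symbols of adjacent players appears in one of the words $w^j,w^{j+1}$ with $j\in J$, and so is allowed.

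For $j\in J$, let $G_j$ be the value to player $j$ of the new symbol minus that of the old symbol. By (\ref{equ:gain}),
\begin{equation}
\label{equ:G}
\bigl|G_j-\bigl(t-\tau_j-Kz_{j-1}+Ky_{j+1}\bigr)\bigr|\le2K\ep=0.2 .
\end{equation}
By (\ref{equ:beaten}), $G_j\ge1$ implies $z_j\le\ep$, and $G_j\le-1$ implies $y_j\le\ep$.

\step{3}{The case $|t-\tau_k|\ge3$.}
Suppose that $t\ge\tau_k+3$. Then $t-\tau_j\ge2$ for every $j\in J$. If $z_{j-1}\le\ep$, then (\ref{equ:G}) gives $G_j\ge1.7$, and so $z_j\le\ep$. By induction, $z_j\le\ep$ for every $j\in J$. If $k+1\in J$, this contradicts the inequality $z_{k+1}\ge0.9$, which holds in $R_k$. Hence $k=T-1$. Every player then assigns probability at least $1-2\ep$ to his symbol in $w^T$, and the point is interior to $R_T$.

Suppose that $t\le\tau_k-3$. Downward induction gives $y_j\le\ep$ for every $j\in J$. If $k-1\in J$, this contradicts $y_{k-1}\ge0.9$. Hence $k=0$, and the point is interior to $R_{-1}$. We have also proved (b).

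\step{4}{The case $|t-\tau_k|<3$.}
Now $|t-\tau_j|<4$ for every $j\in J$. If $y_{k+1}<0.05$ and $z_{k-1}<0.05$, then the point is interior to $R_k$.

If $y_{k+1}\ge0.05$, then $k+1\in J$ and $G_{k+1}>-1$. By (\ref{equ:G}), $Kz_k<5.2$, and so $y_k\ge0.98$. If $k-1\in J$, then (\ref{equ:G}) gives $G_{k-1}\ge1$, and so $z_{k-1}\le\ep$. The point is therefore interior to $R_{k+1}$.

If $z_{k-1}\ge0.05$, then $k-1\in J$ and $G_{k-1}<1$. By (\ref{equ:G}), $Ky_k<5.2$, and so $z_k\ge0.98$. If $k+1\in J$, then $G_{k+1}\le-1$, and so $y_{k+1}\le\ep$. The point is therefore interior to $R_{k-1}$.
\end{proof}

We next show that the logit parameter of a single game can play the role of $t$. The reason is that, under logit choice with parameter $n$, having $\exp(c)$ copies of an action has the same effect as adding $c/n$ to its payoff.

\begin{lemma}
\label{lemma:copies}
There are constants $m,W,S$, depending only on $M$, and an $(m,W)$-ring game $u$, computable from $w^0$ in polynomial time, in which each action carries a symbol and the following holds. Let $n\ge0$ and $x\in X$ satisfy
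\begin{equation}
\label{equ:approx}
x_i(a)\le x_i(a')\exp\Bigl(n\bigl(u(a,x_{-i})-u(a',x_{-i})+\tfrac12\bigr)\Bigr),
\qquad\forall i,\ \forall a,a'\in A_i .
\end{equation}
Let $p_i$ be the distribution of the symbol under $x_i$. Let $t:=16-(S\ln2)/n$, with $t:=-\infty$ when $n=0$. Then $(t,p)\in\Lambda$.
\end{lemma}

\begin{proof}
\step{1}{The game.}
For $s\ge0$ set
\[
H_{i,\sigma}(s):=h_\sigma(16-s)+r(16-s){\bf 1}_{\{\sigma=w_i^0\}} .
\]
This function is piecewise linear, takes integer values at integers, and has its breakpoints in $\{1,\dots,21\}$. Its slope on $[0,1]$ is $0$. Its slope on $[21,\infty)$ is $1$ if $\sigma=w_i^0$, and $0$ otherwise. Let $D$ be an integer, depending only on $M$, that exceeds the absolute value of every possible jump in these slopes. Set $\Psi(s):=D\sum_{l=1}^{21}(s-l)_+$. Then $H_{i,\sigma}+\Psi$ is convex, and
\begin{equation}
\label{equ:max}
H_{i,\sigma}(s)+\Psi(s)=\max_{0\le l\le21}(b_l+c_ls),
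\end{equation}
for integers $b_l$ and $0=c_0<c_1<\dots<c_{21}$ that depend on $i$ and $\sigma$. Evaluating at $s=1$ gives $b_0=h_\sigma(16)$, and $b_l\le b_0-1$ for $l\ge1$.

Choose an integer $S$ with $22\cdot2^{-S/42}\le\ep/|\Sigma|$. For every $\sigma$ and $l$, give player $i$ exactly $2^{Sc_l}$ actions $a$ with symbol $\sigma$, and set $b(a):=b_l$ for each of them. The common payoff is
\begin{equation}
\label{equ:u}
u(a):=\sum_{j\in\dZ_N}\Bigl(b(a_j)-K{\bf 1}_{\{\text{the symbols of $a_j$ and $a_{j+1}$ conflict}\}}\Bigr).
\end{equation}
The slopes $c_0,\dots,c_{20}$ do not depend on $i$. The slope $c_{21}$ equals $21D+1$ for one symbol and $21D$ for all others. Hence all players have the same number $m$ of actions. Both $m$ and a bound $W$ on the summands in (\ref{equ:u}) depend only on $M$.

\step{2}{Beaten symbols are rare.}
If $n=0$, then $x=x^\circ$, and counting actions gives $p_i(\sigma)\le22\cdot2^{-S}$ for $\sigma\ne w_i^0$.

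Let $n>0$ and $s:=(S\ln2)/n=16-t$. The sum of $\exp(nb(a))$ over the actions of player $i$ with symbol $\sigma$ is
\[
Z_{i,\sigma}=\sum_{l=0}^{21}\exp\bigl(n(b_l+c_ls)\bigr).
\]
By (\ref{equ:max}), this sum is between $1$ and $22$ times $\exp\bigl(n(H_{i,\sigma}(s)+\Psi(s))\bigr)$. Multiply (\ref{equ:approx}) by $\exp(nb(a'))$, and sum over all $a$ with symbol $\sigma$ and all $a'$ with symbol $\sigma'$. We obtain
\[
p_i(\sigma)Z_{i,\sigma'}\le p_i(\sigma')Z_{i,\sigma}
\exp\Bigl(n\bigl(K\kappa_i(\sigma')-K\kappa_i(\sigma)+\tfrac12\bigr)\Bigr),
\]
and therefore
\begin{equation}
\label{equ:symbol}
p_i(\sigma)\le22\exp\Bigl(n\bigl(f_i(\sigma)-f_i(\sigma')+\tfrac12\bigr)\Bigr).
\end{equation}
Since $s\le21+r(t)$, we have $n\bigl(\frac12+r(t)\bigr)\ge(S\ln2)/42$. Thus a beaten symbol has probability at most $22\cdot2^{-S/42}\le\ep/|\Sigma|$.
\end{proof}

We can now prove the four theorems.

\medskip

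\begin{proof}[Proof of Theorem~\ref{theorem:ring}]
Let $M_0$ decide $\Pi$ in polynomial space. Given $\omega$, choose a polynomially bounded $N\equiv24\pmod{46}$ that exceeds the space used, and construct the game $u$ of Lemma~\ref{lemma:copies}. Let $Y$ be the set of actions of player $0$ whose symbol is accepting. Let $a_i^*$ be the action of player $i$ with symbol $w_i^T$ and index $l=0$. There is exactly one such action, because $c_0=0$. By Lemma~\ref{lemma:words}(d), $a_0^*\in Y$ if and only if $\omega\in\Pi$.

A deviation from $a^*$ that keeps the symbol loses at least $1$. A deviation that makes the word illegal loses at least $K-2B$. A deviation that undoes move $T-1$ loses at least $2$, by (\ref{equ:ends}). By Lemma~\ref{lemma:words}(c) there are no other deviations. Hence $a^*$ is a strict equilibrium of every game $u'$ close to $u$.

Every $(n,x)\in\mathcal L(u')$ satisfies (\ref{equ:approx}), and the map $(n,x)\mapsto(t,p)$ is continuous. By Lemmas~\ref{lemma:copies} and~\ref{lemma:tube}(a), it sends $\mathcal P(u')$ into $\Lambda\cap R$. If $n\ge S$, then $t>15$, and so $(t,p)\in R_T$. By Lemma~\ref{lemma:tube}(c) and (\ref{equ:symbol}), every action of player $i$ whose symbol is not $w_i^T$ then has probability at most $22\exp(-n/2)$. By (\ref{equ:approx}), every action other than $a_i^*$ with symbol $w_i^T$ has probability at most $\exp(-n/2)$. Therefore
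\begin{equation}
\label{equ:limit}
x_i(a_i^*)\ge1-22m\exp(-n/2),\qquad\forall n\ge S .
\end{equation}
This proves (i). It also proves (ii), for any $n_*\ge S$ with $22m\exp(-n_*/2)\le0.1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:two}]
\step{1}{The game.}
Let $u$ be the ring game just constructed, and set $\nu:=N/2$. The first player chooses an even player $i$ of the ring and an action $a\in A_i$. The second player chooses an odd player $j$ and an action $a'\in A_j$. Let $\chi=1$ if $i$ and $j$ are adjacent and the symbols of $a$ and $a'$ conflict, and let $\chi=0$ otherwise. The payoffs are
\[
v_1:=b(a)-\nu K\chi+L{\bf 1}_{\{j=i+1\}},
\qquad
v_2:=b(a')-\nu K\chi-L{\bf 1}_{\{j=i+1\}},
\]
where
\[
U:=2\bigl(\max|b|+\nu K+1\bigr),\qquad
\rho:=\frac1{8K\nu},\qquad
L:=\frac{8U}{\rho^2}=O(N^3).
\]
Let $Y$ be the set of choices of the first player whose symbol is accepting.

Fix a game $v'$ within $1/8$ of $v$, and a logit equilibrium of $v'$ with parameter $n$. For $0\le\beta<\nu$, let $\xi_\beta$ be the probability that $i=2\beta$, and let $\zeta_\beta$ be the probability that $j=2\beta+1$. All sets $A_i$ have the same size. Hence for all $\beta,\beta'$,
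\begin{align}
\bigl|\ln(\xi_\beta/\xi_{\beta'})-nL(\zeta_\beta-\zeta_{\beta'})\bigr|&\le nU,\label{equ:xi}\\
\bigl|\ln(\zeta_\beta/\zeta_{\beta'})+nL(\xi_\beta-\xi_{\beta'})\bigr|&\le nU.\label{equ:zeta}
\end{align}

\step{2}{For every $n$, all $\xi_\beta$ and $\zeta_\beta$ are within $\rho$ of $1/\nu$.}
This is clear for $n=0$, so let $n>0$. We use the inequality $\ln(y/z)\ge y-z$, which holds for $0<z\le y\le1$. Note that $U/L=\rho^2/8$.

Suppose that $\max\zeta-\min\zeta>\rho$. Let $\beta$ maximize $\xi$, and let $\beta'$ minimize $\zeta$. By (\ref{equ:xi}), $\zeta_\beta\ge\max\zeta-U/L$, and so $\zeta_\beta-\zeta_{\beta'}\ge\rho/2$. By (\ref{equ:zeta}),
\[
\rho/2\le n\bigl(U-L(\xi_\beta-\xi_{\beta'})\bigr).
\]
Thus $n\ge\rho/(2U)$ and $\xi_\beta-\xi_{\beta'}<U/L$. Now (\ref{equ:xi}) gives
\[
\ln(\xi_\beta/\xi_{\beta'})\ge n(L\rho/2-U)\ge\frac{\rho}{2U}\cdot\frac{L\rho}{4}=1 .
\]
Hence $\xi_\beta-\xi_{\beta'}\ge\xi_\beta/2\ge1/(2\nu)>U/L$, a contradiction.

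Suppose that $\max\xi-\min\xi>\rho$. Let $\beta$ maximize $\zeta$, and let $\beta'$ maximize $\xi$. By (\ref{equ:zeta}), $\xi_\beta\le\min\xi+U/L$, and so $\xi_{\beta'}-\xi_\beta\ge\rho/2$. As before, (\ref{equ:xi}) gives $n\ge\rho/(2U)$ and $\zeta_\beta-\zeta_{\beta'}<U/L$. Then (\ref{equ:zeta}) gives $\ln(\zeta_\beta/\zeta_{\beta'})\ge1$, and so $\zeta_\beta-\zeta_{\beta'}\ge1/(2\nu)$, again a contradiction.

\step{3}{Back to the ring.}
Let $x_i$ be the conditional distribution of the action, given that the ring player $i$ is chosen. It depends continuously on the logit equilibrium, and $x=x^\circ$ when $n=0$.

Consider the difference between the expected payoffs in $v'$ of two choices $(i,a)$ and $(i,\tilde a)$. The terms that contain $L$ cancel. The conflicts with each neighbor are weighted by a factor $\nu\xi_\beta$ or $\nu\zeta_\beta$, which is within $1/(8K)$ of $1$. The difference is therefore within $2K/(8K)+2/8=1/2$ of $u(a,x_{-i})-u(\tilde a,x_{-i})$. Thus $(n,x)$ satisfies (\ref{equ:approx}).

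As in the proof of Theorem~\ref{theorem:ring}, the set $\mathcal P(v')$ is mapped continuously into $\Lambda\cap R$, and (\ref{equ:limit}) holds on it. Every logit solution of $v'$ is therefore supported on the choices $(i,a_i^*)$. The result follows from Lemma~\ref{lemma:words}(d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:long}]
Let $M_0$ count in binary on $N+1$ squares until the counter overflows, and then answer $\yes$. Then $T\ge2^{N+1}-N\ge2^N$. Construct $u$, $v$, and $n_*$ as above. In either case, a path as in the statement is mapped to a continuous path in $\Lambda\cap R$ that starts in $R_{-1}$ and ends in $R_T$.

Assign to each $p$ the word formed by the most likely symbols of the players, with a fixed rule for ties. This word is $w^0$ on $R_{-1}$, it is $w^T$ on $R_T$, and it is $w^k$ or $w^{k+1}$ on $R_k$ for $0\le k<T$. Since the words $w^0,\dots,w^T$ are distinct, the closed sets $R_k$ and $R_l$ are disjoint whenever $|k-l|\ge2$. Hence the path meets all of these sets, and its first visits to them occur in order.

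Let $0<k<T-1$. By Lemma~\ref{lemma:tube}(b), on $\Lambda\cap R_k$ we have $t>8$ if $k\equiv11\pmod{23}$, and $t<3$ if $k\equiv0\pmod{23}$. Set $n_1:=(S\ln2)/13$ and $n_2:=(S\ln2)/8$. The parameter then drops from above $n_2$ to below $n_1$ at least $\lfloor(T-2)/23\rfloor\ge2^N/24$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:tracing}]
Let $M_0$ decide a PSPACE-complete language. In the construction of Lemma~\ref{lemma:copies}, keep only one action $a$ for each symbol and each index $l$, and set $b(a):=b_l$ and $c(a):=c_l$. On pairs of such actions, let $C_j$ be the summand in (\ref{equ:u}).

Give each player one more action $\ast$. Set $C_j(a,\ast):=c(a)$ for $a\ne\ast$, and $C_j(\ast,a'):=-W$ for every $a'$. When the constant $W$ is large enough, $\ast$ is strictly dominated in every game $u^\lambda$. Let the prior be that every player chooses $\ast$. Against this prior, the payoff of an action $a\ne\ast$ is $c(a)$ plus a constant. Thus $u^0$ has a unique equilibrium, in which player $i$ chooses the action with slope $21D+1$. Its symbol is $w_i^0$.

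Let $x$ be an equilibrium of $u^\lambda$, and let $p$ be the induced distribution of symbols. For $\lambda>0$ set $s:=(1-\lambda)/\lambda$ and $t:=16-s$. For $\lambda=0$ set $t:=-\infty$. When $\lambda>0$, player $i$ maximizes $b(a)+sc(a)-K\kappa_i(\sigma)$, where $\sigma$ is the symbol of $a$. By (\ref{equ:max}), the best action with symbol $\sigma$ yields $f_i(\sigma)+\Psi(s)$. Beaten symbols therefore have probability $0$, and $(t,p)\in\Lambda$.

By Lemma~\ref{lemma:tube}(a), every outcome of the procedure is mapped to a point of $\Lambda\cap R$ with $t=16$, and hence to a point of $R_T$. By Lemma~\ref{lemma:tube}(c), and since $b_l<b_0$ for $l\ge1$, this outcome is the pure profile in which each player $i$ chooses the action with symbol $w_i^T$ and index $l=0$. By Lemma~\ref{lemma:words}(d), it reveals the answer of $M_0$.
\end{proof}

\end{document}
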